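# Learning Kalman Policy for Singular Covariances by Regularized Gradient Descent: The Sharp Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state Kalman gain can be learned by gradient descent on the prediction error, and a Riemannian regularization has been proposed to extend this approach to singular noise covariances. The existing guarantees hold at a fixed regularization level and leave open the total cost of solving the singular problem. We determine this cost. Consider problems with $n$ states, $m$ outputs, conditioning at most $\kappa$, and an initial filter of spectral radius at most $\rho_0$. For small $\epsilon$, the worst-case cost of reaching accuracy $\epsilon$ is
$$
(1/\epsilon)^{\Theta(\nu)},\qquad \nu=\min\Big\{n,\sqrt{\tfrac{mn\ln\kappa}{1-\rho_0}}\Big\}.
$$
The upper bound holds even when no stabilizing optimal gain exists. The lower bound holds for every regularizer that restores coercivity, when stepsizes are set by smoothness. For one output and sampled gradients, it also covers arbitrary adaptive stepsizes that give sufficient decrease. Regularized gradient descent can therefore take exponential time on polynomially conditioned systems. The cause is an exponentially thin cusp in the set of stabilizing gains.

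## I. Introduction

The Kalman filter [1] requires the covariances of the process and measurement noise. Tuning it from measurements when these are unknown is a classical problem [2]; see [3] for a survey. Rank-deficient covariances describe noiseless sensors and disturbances that enter through few channels, and they are the least understood case.

Policy optimization has supplied non-asymptotic guarantees for related problems. The linear quadratic regulator cost is gradient dominated, so gradient descent converges globally [4], [5], and its domain carries a natural Riemannian metric [6]. Talebi, Taghvaei and Mesbahi transferred this approach to filtering with unknown positive definite covariances [7], [8]. Belabbas and Olshevsky treated the predictor–corrector form [9], and Simpson and Diehl proved consistency of local minimizers [10].

For singular covariances, Bier and Talebi [11] add to the prediction error a multiple $\gamma$ of a squared Riemannian norm of the gain. This restores coercivity, and they obtain linear convergence with constants that depend on the smallest $\gamma$ used. Solving the original problem requires $\gamma\to0$. Three questions therefore remain: how small must $\gamma$ be, what is the resulting total cost, and could another regularizer do better?

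In this paper we answer these questions. One must take $\gamma=\epsilon^{\Theta(\nu)}$, the total cost is $\epsilon^{-\Theta(\nu)}$, and changing the regularizer does not improve the order of the exponent. For example, let $\kappa$ and $1/\epsilon$ be suitable fixed powers of $n$.

- With one output and $\rho_0=1-1/n$, the cost is $\exp\Theta(n\ln n)$.
- With $n/2$ outputs and $\rho_0=1/2$, it is again $\exp\Theta(n\ln n)$.
- With one output and $\rho_0=1/2$, it is $\exp\Theta(\sqrt n\,\ln^{3/2}n)$.

Exponential lower bounds are known for softmax policy gradient in Markov decision processes [12], and for gradient estimation and learning in poorly controllable linear systems [13], [14]. Our hard systems are stable and have observability Gramian equal to the identity. The degeneracy of the stability boundary at a multiple root is classical [15], as is the fragility of optimal designs [16]. We quantify this degeneracy on a neighborhood of polynomial size, which an algorithm has to cross. Our upper bound adapts the method of Erdős and Turán [17] and Ganelius [18] for the zeros of polynomials.

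The paper proceeds as follows. After formulating the problem (§II), we bound the regularization bias uniformly over singular covariances (§III). We then analyze the data-driven oracle (§IV) and prove the upper bound (§V). The cusp and the matching lower bounds are in §VI, and §VII concludes.

## II. Background and Problem Formulation

Consider
$$
x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),
$$
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$ and $m\le n$. The pair $(A,H)$ is known and observable. The noises are centered, with unknown covariances $Q,R\succeq0$. The initial state has known mean $m_0$ and covariance $P_0$. All these random vectors are independent. In statements about sampled data they are Gaussian, and $\|P_0\|\le\kappa$.

**Notation.** For Schur stable $F$, let $\mathbb L(F,Z)=\sum_{j\ge0}F^jZ(F^\top)^j$. Integrals are over the unit circle $\mathbb T$, with normalized arc length. The norm $\|\cdot\|$ is spectral. Gradients and balls in the space of gains use the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

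### A. Kalman Policy Parameterization

A gain $L$ defines the filter
$$
\hat x(t+1)=A\hat x(t)+Le(t),\qquad e(t)=y(t)-H\hat x(t),\qquad \hat x(0)=m_0 .
$$
Put $A_L=A-LH$, let $\mathcal S$ be the set of gains for which $A_L$ is Schur stable, and let $Y_L=\mathbb L(A_L^\top,H^\top H)$. The steady-state prediction error is
$$
J(L)=\operatorname{tr}[(Q+LRL^\top)Y_L]+\operatorname{tr}R,\qquad J^*=\inf_{L\in\mathcal S}J(L).
$$
The infimum need not be attained. A gain $L\in\mathcal S$ is *$\epsilon$-optimal* if $J(L)\le J^*+\epsilon$.

### B. The Problem Class

Fix $\kappa\ge\max\{n,3\}$ and $\rho_0\in[1/2,1)$. The class $\mathcal P(n,m,\kappa,\rho_0)$ consists of all $(A,H,Q,R,L_0)$ such that $A_{L_0}$ has spectral radius at most $\rho_0$ and each of
$$
\|A\|,\ \|H\|,\ \|Q\|,\ \|R\|,\ \|L_0\|,\ \|Y_{L_0}^{-1}\|,\ \|(HQH^\top+R)^{-1}\|,\ \max_{z\in\mathbb T}\|(zI-A_{L_0})^{-1}\|
$$
is at most $\kappa$. Both $Q$ and $R$ may be singular. The bound on $(HQH^\top+R)^{-1}$ quantifies a condition implied by the hypothesis "$R\succ0$ or $HQH^\top\succ0$" used in [11]. Throughout,
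$$
\nu=\min\Big\{n,\sqrt{\tfrac{mn\ln\kappa}{1-\rho_0}}\Big\}\ \ge\ \max\{m,\sqrt n\}.
$$

The following lemma is the source of this exponent. Its proof combines Ganelius's phase estimate [18] with the classical integrability argument for conjugate functions [19].

**Lemma 1.** *Let $g(z)=\prod_{j=1}^n\frac{z-\lambda_j}{z-a_j}$, with $|\lambda_j|<1$ and $|a_j|\le\rho_0$. Let $D>0$, and suppose that either $|g|\le e^D$ on $\mathbb T$ or $|g|\ge e^{-D}$ on $\mathbb T$. Then $\int|g|^\vartheta\le2$ for every real $\vartheta$ such that*
$$
|\vartheta|\,\min\Big\{\pi n,\ 14\sqrt{Dn/(1-\rho_0)}\Big\}\le1 .
$$

*Proof.* The function $G(w)=\sum_j[\log(1-\lambda_jw)-\log(1-a_jw)]$ is analytic on the closed unit disc, with $G(0)=0$ and $e^{G(w)}=g(1/w)$. One of $D\pm G$ has nonnegative real part. By Carathéodory's inequality the Taylor coefficients of $G$ have modulus at most $2D$, so $|G(w)|\le2D/(1-|w|)$.

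Let $v(t)=\operatorname{Im}G(e^{it})$ and $\Omega=\max|v|\le\pi n$. We have
$$
v'(t)=\sum_j\operatorname{Re}\Big[\frac1{1-a_je^{it}}-\frac1{1-\lambda_je^{it}}\Big]\le\varpi:=\frac n{1-\rho_0}.
$$
Suppose $\Omega>0$. Moving left from a point where $v=\Omega$, or right from one where $v=-\Omega$, we find an arc of half-length $h=\Omega/(4\varpi)\le\pi/4$ on which $v$ has constant sign and $|v|\ge\Omega/2$.

Let $w$ have modulus $1-h/6$ and point toward the midpoint of this arc. The Poisson measure of the complementary arc at $w$ is at most
$$
\frac{1-|w|}{\pi|w|}\cot\frac h2\le\frac16 .
$$
Hence $|G(w)|\ge\frac56\cdot\frac\Omega2-\frac\Omega6=\frac\Omega4$. It follows that $\Omega/4\le12D/h$, so $\Omega\le14\sqrt{D\varpi}$.

Thus $|\vartheta v|\le1$, and $1=\operatorname{Re}\int e^{\vartheta G}\ge\cos(1)\int|g|^\vartheta$. ∎

## III. Geometric Regularization and the Algorithm

The regularized cost of [11] is
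$$
J_{\rm R}(L,\gamma)=J(L)+\gamma\operatorname{tr}[(I+LL^\top)Y_L].
$$
Put $Q_\gamma=Q+\gamma I$ and $R_\gamma=R+\gamma I$, and define
$$
X_{(L,\gamma)}=\mathbb L(A_L,Q_\gamma+LR_\gamma L^\top),\qquad S_{(L,\gamma)}=HX_{(L,\gamma)}H^\top+R_\gamma .
$$
Then $J_{\rm R}(L,\gamma)=\operatorname{tr}S_{(L,\gamma)}-m\gamma$ and $S_{(L,\gamma)}\succeq\kappa^{-1}I$.

We pass to the frequency domain. Write $\mathcal R_L=(zI-A_L)^{-1}$, $\mathcal R_0=\mathcal R_{L_0}$, and
$$
W_L=I+H\mathcal R_0(L-L_0).
$$
The resolvent and determinant identities give
$$
\mathcal R_0-\mathcal R_L=\mathcal R_0(L-L_0)H\mathcal R_L,\quad H\mathcal R_0=W_LH\mathcal R_L,\quad \det W_L=\frac{\det(zI-A_L)}{\det(zI-A_{L_0})}. \tag{1}
$$
Under the covariances $(Q_\gamma,R_\gamma)$, the residual of the initial filter has spectral density
$$
\Phi_\gamma=H\mathcal R_0Q_\gamma\mathcal R_0^*H^\top+(I-H\mathcal R_0L_0)R_\gamma(I-H\mathcal R_0L_0)^* .
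$$
For $0\le\gamma'\le\gamma\le1$, we have $\Phi_\gamma\preceq\kappa^8I$ and $\Phi_\gamma-\Phi_{\gamma'}\preceq\gamma\kappa^8I$. Since $W_L^{-1}(I-H\mathcal R_0L_0)=I-H\mathcal R_LL$, Parseval's identity yields
$$
S_{(L,\gamma)}=\int W_L^{-1}\Phi_\gamma W_L^{-*}. \tag{2}
$$

We use the following standard facts [20]. For $\gamma>0$, the Kalman gain $L_\gamma^*$ is stabilizing, minimizes $X_{(L,\gamma)}$ over $\mathcal S$ in the Loewner order, and has a white residual. Consequently $S_\gamma:=S_{(L_\gamma^*,\gamma)}$ is nondecreasing in $\gamma$, and
$$
\Phi_\gamma=W_{L_\gamma^*}S_\gamma W_{L_\gamma^*}^*,\qquad \ln\det S_\gamma=\int\ln\det\Phi_\gamma . \tag{3}
$$
The second identity follows from (1) and Jensen's formula, which give $\int\ln|\det W_L|=0$ for all $L\in\mathcal S$.

**Proposition 1 (Regularization bias).** *For every problem in $\mathcal P(n,m,\kappa,\rho_0)$ and every $0<\gamma\le1$,*
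$$
\min_{L\in\mathcal S}J_{\rm R}(L,\gamma)-J^*\le\kappa^C\gamma^{1/(60\nu)} .
$$

*Proof.* Fix $0<\gamma'\le\gamma$ and let $g=\det W_{L_{\gamma'}^*}$. By (3),
$$
|g|^2=\frac{\det\Phi_{\gamma'}}{\det S_{\gamma'}}\le\kappa^{9m},\qquad \|\Phi_{\gamma'}^{-1}\|\le\frac{\kappa^{8(m-1)}}{\det\Phi_{\gamma'}}\le\kappa^{9m-8}|g|^{-2}.
$$
Lemma 1 with $D=\frac92m\ln\kappa$ gives $\int|g|^{-2\vartheta}\le2$ for $\vartheta=1/(60\nu)$. Using $\ln(1+x)\le x^\vartheta/\vartheta$ and $m\le\nu\le\kappa$, we obtain
$$
\ln\frac{\det S_\gamma}{\det S_{\gamma'}}\le m\int\ln\big(1+\gamma\kappa^{9m}|g|^{-2}\big)\le\frac{2m}{\vartheta}(\gamma\kappa^{9m})^\vartheta\le\kappa^C\gamma^\vartheta=:x .
$$
Since $S_{\gamma'}\preceq S_\gamma$, all eigenvalues of $S_\gamma^{-1}S_{\gamma'}$ lie in $[e^{-x},1]$. Therefore
$$
\operatorname{tr}(S_\gamma-S_{\gamma'})\le x\operatorname{tr}S_\gamma\le xm\kappa^8 .
$$
Finally, $\operatorname{tr}S_{\gamma'}\downarrow J^*$ as $\gamma'\downarrow0$, by exchanging the infima over $L$ and $\gamma'$. ∎

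**Remark 1.** The bound on $(HQH^\top+R)^{-1}$ cannot be omitted. Take $y(t)=(\sigma w(t-1),\,w(t-2))$ with $w$ unit white noise. Then $J^*=\sigma^2$ for $\sigma>0$. At any fixed $\gamma$, the regularized optimum tends to a value of at least $1$ as $\sigma\to0$.

### A. The learning algorithm

We study the iteration
$$
L_{k+1}=L_k-\eta_k(\hat g_k+D_k), \tag{4}
$$
where $\hat g_k$ is $\nabla J(L_k)$ or an estimate of it. The method of [11] uses a constant stepsize, a decreasing schedule $\gamma_k$, and
$$
D_k=\gamma_k\,\nabla_L\operatorname{tr}[(I+LL^\top)Y_L]\big|_{L=L_k}. \tag{5}
$$
Our upper bound needs only one value of $\gamma$. Our lower bounds allow schedules and other choices of $D_k$.

## IV. Data-driven Gradient Oracle

For one trajectory $y(0),\dots,y(T)$, differentiating the filter recursion gives
$$
g=\nabla_L\|e(T)\|^2=-2\sum_{j=0}^{T-1}(A_L^\top)^jH^\top e(T)\,e(T-1-j)^\top. \tag{6}
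$$
The oracle of [8], [11] returns the average $\hat g$ of (6) over $M$ fresh independent trajectories. A coarse error bound suffices here.

**Proposition 2.** *Let $L\in\mathcal S$, and let $B\ge\kappa$ bound both $\|L\|$ and $\sum_j\|A_L^j\|_F^2$. Then*
$$
\mathbb E\|g\|_F^2\le B^C,\qquad \mathbb E\|\hat g-\nabla J(L)\|_F^2\le B^C\big(M^{-1}+e^{-T/B^C}\big).
$$

*Proof.* The Lyapunov function $\mathbb L(A_L^\top,I)$ gives $\|A_L^j\|^2\le B(1-1/B)^j$. The covariance of the state estimation error at time $t$ is
$$
X_t=X_{(L,0)}+A_L^t(P_0-X_{(L,0)})(A_L^\top)^t .
$$
The Gaussian vectors $e(t)$ thus have fourth moments at most $B^C$. The first claim follows from (6), Minkowski's inequality and Cauchy–Schwarz.

Next,
$$
\mathbb Eg=2\sum_{j<T}(A_L^\top)^jH^\top HA_L^j\,(LR-A_LX_{T-1-j}H^\top).
$$
By the two decay estimates, this is within $B^Ce^{-T/B^C}$ of $2Y_L(LR-A_LX_{(L,0)}H^\top)$. The latter equals $\nabla J(L)$; see (8) below. Averaging divides the variance by $M$. ∎

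## V. Convergence Analysis

We need landscape constants that are polynomial in $1/\gamma$, with a degree that does not depend on the dimension. The main difficulty is to bound $Y_L$ from below throughout a sublevel set.

**Proposition 3.** *Let $0<\gamma\le1$, $f=J_{\rm R}(\cdot,\gamma)$, $\alpha=J_{\rm R}(L_0,1)$ and $\Gamma=\kappa^\nu/\gamma$. The set $\mathcal K=\{L\in\mathcal S:f(L)\le\alpha+1\}$ is compact. On it,*
$$
\|L\|+\sum_j\|A_L^j\|_F^2+\|\nabla^2f(L)\|\le\Gamma^C,\qquad f(L)-\min f\le\Gamma^C\|\nabla f(L)\|_F^2 .
$$

*Proof.* Fix $L\in\mathcal K$ and let $\mu=\max_{\mathbb T}\|W_L\|\ge1$. We first show that $\mu\le\kappa^{C\nu}$.

Put $\Sigma=W_L^{-1}\Phi_\gamma W_L^{-*}$. By (2), (3) and $\alpha\le m\kappa^8$,
$$
\int\operatorname{tr}\Sigma\le\kappa^C,\qquad \int\ln\det\Sigma\ge-m\ln\kappa .
$$
Also $W_L^*W_L\preceq\kappa^8\Sigma^{-1}$. Jensen's inequality therefore gives
$$
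\int\ln(1+\|W_L\|^2)\le8\ln\kappa+\int\big[\ln\det(I+\Sigma)-\ln\det\Sigma\big]\le Cm\ln\kappa .
$$

Choose unit vectors $u,v$ such that $\phi=u^*W_Lv$ attains modulus $\mu$ on $\mathbb T$. By the Fejér–Riesz theorem, $1+|\phi|^2=e^{2D}|g|^2$ on $\mathbb T$, where $g$ has the form in Lemma 1 and its poles are the eigenvalues of $A_{L_0}$. Integrating logarithms shows that $0<D\le Cm\ln\kappa$. Since $|g|\ge e^{-D}$, Lemma 1 gives
$$
\int|\phi|^\vartheta\le2e^{\vartheta D},\qquad \vartheta=1/(C\nu).
$$

On the other hand, $Y_{L_0}\succeq\kappa^{-1}I$ implies
$$
\|L-L_0\|_F^2\le\kappa\int\|W_L-I\|_F^2\le\kappa m\mu^2 . \tag{7}
$$
Hence $\|W_L'\|\le\kappa^4\mu$ on $\mathbb T$, and $|\phi|\ge\mu/2$ on an arc of length $\kappa^{-4}$. Comparing the two estimates gives $(\mu/2)^\vartheta\le4\pi\kappa^4e^{\vartheta D}$, so $\mu\le\kappa^{C\nu}$.

Now (7) bounds $\|L\|$. The second identity in (1) and the definition of $f$ give
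$$
\kappa^{-1}\mu^{-2}I\preceq Y_L,\qquad \operatorname{tr}Y_L\le(\alpha+1)/\gamma .
$$
The first identity in (1) then bounds $\sum_j\|A_L^j\|_F^2=\int\|\mathcal R_L\|_F^2$ by $\Gamma^C$. Thus $\mathcal K$ is bounded and stays away from $\partial\mathcal S$, so it is compact. The same sum bounds the norm of the operator $\mathbb L(A_L,\cdot)$. Differentiating the Lyapunov equation for $X_{(L,\gamma)}$ twice therefore gives $\|\nabla^2f\|\le\Gamma^C$.

For gradient dominance we use the usual cost difference identity [4], [8]. Let $E=LR_\gamma-A_LX_{(L,\gamma)}H^\top$. Subtracting Lyapunov equations gives, for $L+V\in\mathcal S$,
$$
f(L+V)-f(L)=\operatorname{tr}\big[Y_{L+V}(VE^\top+EV^\top+VS_{(L,\gamma)}V^\top)\big]. \tag{8}
$$
This identity also holds at $\gamma=0$, and it shows that $\nabla f(L)=2Y_LE$. Taking $L+V=L_\gamma^*$ and completing the square gives
$$
f(L)-\min f\le\kappa\|Y_{L_\gamma^*}\|\,\|E\|_F^2\le\Gamma^C\|\nabla f(L)\|_F^2 .\qquad∎
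$$

**Theorem 1 (Upper bound).** *There are absolute constants $C_1,\dots,C_4$ with the following property. For a problem in $\mathcal P(n,m,\kappa,\rho_0)$ and $0<\epsilon<1$, run (4)–(5) for $N$ steps with*
$$
\gamma=(\epsilon/\kappa)^{C_1\nu},\qquad \eta=\gamma^{C_2},\qquad N=\lceil\gamma^{-C_3}\rceil .
$$
*With exact gradients, all iterates are stabilizing and $L_N$ is $\epsilon$-optimal. With the data-driven oracle and $T=M=\lceil\gamma^{-C_4}\rceil$, the same holds with probability at least $1-\epsilon$. The total numbers of iterations and measurements are at most $(\kappa/\epsilon)^{C\nu}$.*

*Proof.* Choose $C_1\ge1$ so that the bias in Proposition 1 is at most $\epsilon/2$. Then $\Gamma\le\gamma^{-2}$. Let $\ell=\Gamma^C\ge1$ bound both the Hessian and the gradient dominance constant in Proposition 3. Choose $C_2$ so that $\eta\le2/(9\ell)$.

Put $\varsigma^2=\epsilon/(56\ell)$ and $\Delta_k=f(L_k)-\min f$. Suppose that $f(L_k)\le\alpha+1/4$ and that the gradient error at step $k$ is at most $\varsigma$. There are two cases.

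- If $\|\nabla f(L_k)\|_F\ge2\varsigma$, Taylor's inequality gives a decrease of at least $\eta\|\nabla f(L_k)\|_F^2/4$.
- Otherwise $\Delta_k\le4\ell\varsigma^2$, and the step increases $f$ by at most $7\varsigma^2$.

These estimates apply to every initial part of the step that lies in $\mathcal K$, and they keep $f$ strictly below $\alpha+1$. Since $\mathcal K$ is compact, the whole step lies in $\mathcal K$. Consequently
$$
\Delta_{k+1}\le\max\Big\{\Big(1-\frac\eta{4\ell}\Big)\Delta_k,\ \frac\epsilon4\Big\},
$$
and $f(L_{k+1})\le\alpha+1/4$. For large enough $C_3$, induction gives $\Delta_N\le\epsilon/2$. Hence $J(L_N)\le f(L_N)\le J^*+\epsilon$.

For sampled gradients, apply Proposition 2 with $B=\Gamma^C$. By Markov's inequality and a union bound, some error exceeds $\varsigma$ with probability at most $N\varsigma^{-2}B^C(M^{-1}+e^{-T/B^C})$. This is at most $\epsilon$ for large enough $C_4$. ∎

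## VI. Lower Bounds

Throughout this section, $C_0$ is a sufficiently large absolute constant, $n$ is a multiple of $m$, and
$$
n\ge\max\{2m,C_0\},\qquad \kappa\ge n^{C_0},\qquad 0<\epsilon\le\kappa^{-C_0}. \tag{9}
$$
We construct one problem in $\mathcal P(n,m,\kappa,\rho_0)$ that is hard for all such $\epsilon$.

### A. The hard problem

We need a polynomial of moderate size with a zero of high order at $1$, a classical theme [21]. In addition, its other zeros must be simple and insensitive to perturbations.

**Lemma 2.** *Let $1\le r\le d$, with $d-r$ even. There is a real polynomial $b$ of degree $d$ with $\max_{\mathbb T}|b|=1$ and $w^db(1/w)=\pm b(w)$, such that:*

1. *$b$ has a zero of order $r$ at $1$. Its other zeros are simple, lie on $\mathbb T$, and satisfy $|b'|\ge1/\pi$.*
2. *$|b(-a)|\ge(\pi d)^{-1}e^{-(1-a)r^2/d}$ for $1/2\le a<1$.*

*Proof.* Let $u(\varphi)$ be the positive multiple of $\sin^r\!\varphi\;C_{d-r}^{(r)}(\cos\varphi)$ with $\max|u|=1$, where $C_{d-r}^{(r)}$ is the Gegenbauer polynomial. It is even about $\pi/2$ and has $d-r$ simple zeros in $(0,\pi)$. By [22, (4.7.11)],
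$$
u''+Vu=0,\qquad V=d^2-\frac{r(r-1)}{\sin^2\varphi}.
$$
Define $b(e^{2i\varphi})=i^re^{id\varphi}u(\varphi)$. This is $(w-1)^r$ times a real palindromic polynomial, and it has the stated zeros. It remains to prove the two inequalities.

On $(0,\pi/2]$, the function $V$ is nondecreasing. Let $\varphi_0$ be the first critical point of $u$ in this interval. Then $V(\varphi_0)>0$, since otherwise $u$ would be positive and convex up to $\varphi_0$, forcing $u'(\varphi_0)>0$. Sonin's function $u^2+u'^2/V$ is nonincreasing on $[\varphi_0,\pi/2]$, so $u(\varphi_0)=1$.

Suppose $r<d$. By concavity between $\varphi_0$ and the first zero, $|u'|\ge2/\pi$ at that zero. The energy $u'^2+Vu^2$ is nondecreasing on $(0,\pi/2]$. With the symmetry of $u$, this gives $2|b'|=|u'|\ge2/\pi$ at every simple zero. It also gives $|u(\pi/2)|\ge2/(\pi d)$. The latter bound holds for $r=d$ too, when $u=\sin^d\varphi$.

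Finally, $\psi(y)=u(\pi/2+iy)/u(\pi/2)$ satisfies
$$
\psi''=\Big(d^2-\frac{r(r-1)}{\cosh^2y}\Big)\psi,\qquad \psi(0)=1,\quad \psi'(0)=0 .
$$
By comparison, $\psi(y)\ge\cosh(y\sqrt{d^2-r^2})\ge\frac12e^{y(d-r^2/d)}$ for $y\geq0$. Take $y=\frac12\ln(1/a)\le1-a$ and use $|b(-a)|=e^{-dy}|u(\pi/2)|\psi(y)$. ∎

Set $d=n/m-1$ and $a=\min\{\rho_0,1-1/n\}$. Let $r$ be the largest integer with the parity of $d$ that does not exceed
$$
\min\Big\{d,\ 2+\tfrac14\sqrt{d\ln\kappa/(1-a)}\Big\}.
$$
Then $r\ge1$ and $(1-a)r^2/d\le4+\frac18\ln\kappa$. Since $md\ge n/2$, Lemma 2 and (9) give
$$
rm\ge\nu/6,\qquad |b(-a)|\ge\kappa^{-1/6}. \tag{10}
$$

Let $U$ and $Z$ be the upper shift matrices of sizes $d+1$ and $m$. Take $L_0=0$ and
$$
A=\big[(U+aI)(I+aU)^{-1}\big]\otimes I_m,\qquad H=\big[\sqrt{1-a^2}\,e_1^\top(I+aU)^{-1}\big]\otimes I_m .
$$
All eigenvalues of $A$ equal $a$. With $q(z)=(1-az)/(z-a)$,
$$
\mathcal R_0=\Big[\frac{I+aU}{z-a}\sum_{j=0}^dq^jU^j\Big]\otimes I_m,\qquad H\mathcal R_0=\frac{\sqrt{1-a^2}}{z-a}(1,q,\dots,q^d)\otimes I_m . \tag{11}
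$$
The scalar functions in $H\mathcal R_0$ are the orthonormal Laguerre functions [23]. They span the strictly proper functions with denominator $(z-a)^{d+1}$. Hence $Y_{L_0}=I$, so $\|A\|,\|H\|\le1$. Also $\|\mathcal R_0\|\le2n^2$ on $\mathbb T$, and
$$
\int\|W_L-W_{L'}\|_F^2=\|L-L'\|_F^2 . \tag{12}
$$

Define
$$
\theta(z)=\frac z{z-a}\,\frac{b(q(z))}{b(-a)},\qquad W_\circ(z)=\theta(z)I+\kappa^{-8}\frac z{(z-a)^2}Z .
$$
There is a real matrix $G$ with $W_\circ=zH\mathcal R_0G$. Evaluating at infinity gives $HG=I$, so $W_\circ=W_{L^\circ}$ for $L^\circ=AG$. Choose
$$
Q=GG^\top,\qquad R=0 .
$$
Then $HQH^\top=I$ and $\|G\|\le\max_{\mathbb T}\|W_\circ\|\le\kappa^{1/4}$. This problem belongs to $\mathcal P(n,m,\kappa,\rho_0)$.

### B. The cusp

Put
$$
\tau=\epsilon^{1/4},\qquad \delta=\epsilon^{\nu/96},\qquad \mathcal B=\{L:\|L-L^\circ\|_F\le\tau\}.
$$

**Proposition 4.** *For the problem above:*

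1. *$\|L^\circ\|_F\ge1/\kappa$, and every $2\epsilon$-optimal gain is within $\tau/4$ of $L^\circ$.*
2. *Every $L\in\mathcal S\cap\mathcal B$ satisfies $|\det W_L(1)|\le\delta$.*
3. *Two gains in $\mathcal S\cap\mathcal B$ that differ only in their $(m,1)$ entry are at distance at most $\delta$.*

*Proof.* *Location of good gains.* The matrix $W_\circ(1)$ is nilpotent, so $1\le\|W_\circ(1)-I\|\le\kappa\|L^\circ\|_F$.

We have $\Phi_0=W_\circ W_\circ^*$ and $\det W_\circ=\theta^m$. The zeros of $\theta$ lie in the closed unit disc, and $\theta(\infty)=1$. By (3), monotone convergence and Jensen's formula, $\ln\det S_\gamma\to0$ as $\gamma\downarrow0$. Since $S_\gamma\succeq I$, it follows that $J^*=m$.

For $L\in\mathcal S$, the function $W_L^{-1}W_\circ$ is stable and equals $I$ at infinity. Put $x=\|L-L^\circ\|_F$. By (2) and (12),
$$
J(L)-J^*=\int\|W_L^{-1}(W_\circ-W_L)\|_F^2\ge\frac{x^2}{\kappa^2(1+x)^2}.
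$$
If the left side is at most $2\epsilon$, then $x\le3\kappa\sqrt\epsilon\le\tau/4$. This proves part 1.

*The simple zeros.* Put $\zeta=1/q$ and $P_L=\zeta^{d+1}W_L$. Define
$$
p=\zeta^{d+1}\theta=\pm\frac z{1-az}\,\frac{b(\zeta)}{b(-a)}=\frac{(z-1)^r\prod_{j=0}^{d-r}(z-z_j)}{(1-az)^{d+1}},
$$
where $z_0=0$ and the other $z_j$ lie on $\mathbb T$.

On the disc $|z|\le1+1/\kappa$, we have $|1-az|\ge1/(2n)$ and $|\zeta|\le1+1/n$. By (10) and (11), the functions $p$ and $P_L$ are analytic there, with
$$
|p|\le\kappa,\qquad \|P_{L^\circ}-pI\|\le\kappa^{-7},\qquad \|P_L-P_{L^\circ}\|\le\kappa\|L-L^\circ\|_F . \tag{13}
$$

We have $|p'(0)|=1$. At the other $z_j$, Lemma 2 and $|\zeta'|\ge(1-a)/2$ give $|p'(z_j)|\ge1/\kappa$. By Cauchy's estimate, the Taylor coefficient of order $l$ of $p$ at any point of the closed unit disc has modulus at most $\kappa^{l+1}$. Consequently
$$
|p(z)|\ge\frac{|z-z_j|}{2\kappa}\qquad\text{for }|z-z_j|\le\tfrac14\kappa^{-4}.
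$$
Each $z_j$ is therefore at distance at least $\kappa^{-4}/4$ from all other zeros, including $1$. The discs $\mathcal D_j=\{|z-z_j|\le\kappa^{-5}\}$ are disjoint, and $\|P_{L^\circ}^{-1}\|\le\kappa^7$ on their boundaries.

Let $L\in\mathcal B$. On $\partial\mathcal D_j$ we have $\|P_{L^\circ}^{-1}P_L-I\|\le\kappa^8\tau\le1/2$. Moreover,
$$
\det P_L=\frac{\det(zI-A_L)}{(1-az)^n},\qquad \det P_{L^\circ}=p^m .
$$
By the argument principle, $\mathcal D_j$ contains exactly $m$ eigenvalues of $A_L$. Their sum differs from $mz_j$ by
$$
-\frac1{2\pi i}\oint_{\partial\mathcal D_j}\operatorname{tr}\log(P_{L^\circ}^{-1}P_L)\,dz,
$$
which has modulus at most $2m\kappa^3\tau$.

*The multiple zero.* Let $\lambda_1,\dots,\lambda_{rm}$ be the remaining eigenvalues. Since $|\operatorname{tr}A_L-\operatorname{tr}A_{L^\circ}|\le\sqrt n\,\tau$,
$$
\Big|\sum_l(1-\lambda_l)\Big|\le2n\kappa^3\tau+\sqrt n\,\tau\le\tfrac12\kappa^4\tau .
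$$
Now assume that $L$ is stabilizing. Then $|1-\lambda_l|^2\le2\operatorname{Re}(1-\lambda_l)$ for every $l$. Hence all $rm$ of these eigenvalues satisfy
$$
|1-\lambda_l|\le\kappa^2\sqrt\tau .
$$

The number $\prod_j|1-z_j|/(1-a)^{d+1}$ is the modulus of the Taylor coefficient of order $r$ of $p$ at $1$, so it is at most $\kappa^{r+1}$. An eigenvalue $\lambda\in\mathcal D_j$ satisfies $|1-\lambda|\le(1+4/\kappa)|1-z_j|$. Multiplying over all eigenvalues gives
$$
|\det W_L(1)|\le(\kappa^2\sqrt\tau)^{rm}(e\kappa^{r+1})^m\le(\kappa^5\sqrt\tau)^{rm}. \tag{14}
$$

*The width.* By (11), changing the $(m,1)$ entry of $L$ by $x$ changes only the $(m,1)$ entry of $W_L(1)$, and changes it by $x\sqrt{(1+a)/(1-a)}$. The determinant is affine in this entry.

By (13), $W_L(1)$ is within $\kappa\tau$ of $\kappa^{-8}(1-a)^{-2}Z$. The cofactor of its $(m,1)$ entry therefore has modulus at least $\kappa^{-9(m-1)}$. By (14), two gains as in part 3 are at distance at most
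$$
2\kappa^{9(m-1)}(\kappa^5\sqrt\tau)^{rm}\le(\kappa^{14}\sqrt\tau)^{rm}\le\tau^{rm/4}\le\delta .
$$
Here we used $\tau\le\kappa^{-56}$ and (10). The same chain of inequalities, with (14), proves part 2. ∎

### C. Arbitrary regularizers

We say that a step from $L$ to $L_+$ has *clearance* $s>0$ if the open ball of radius $s\|L_+-L\|_F$ about $L_+$ lies in $\mathcal S$. A gradient step has clearance $s$ whenever it remains stabilizing under all relative gradient errors smaller than $s$. The usual stepsize rule guarantees this property, whatever the regularizer.

**Lemma 3.** *Let $f$ be continuously differentiable on $\mathcal S$. Suppose that $\{f\le f(L)\}$ is compact and that $\nabla f$ is $\ell$-Lipschitz along segments in this set. If $\eta\le1/\ell$ and $\|\hat g-\nabla f(L)\|_F\le\frac12\|\nabla f(L)\|_F$, then the step from $L$ to $L-\eta\hat g$ has clearance $1/3$.*

*Proof.* Put $g=\nabla f(L)$, and let $\|V+\eta g\|_F<\eta\|g\|_F$. Then
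$$
t\langle g,V\rangle+\tfrac\ell2t^2\|V\|_F^2<0\qquad(0<t\le1).
$$
The segment $L+tV$ initially lies in the sublevel set. At a first exit point, this inequality would give $f<f(L)$, which is impossible. Thus $\mathcal S$ contains the open ball of radius $\eta\|g\|_F$ about $L-\eta g$. That ball contains the open ball about $L-\eta\hat g$ of radius $\eta\|g\|_F/2\ge\eta\|\hat g\|_F/3$. ∎

**Theorem 2 (Iteration lower bound).** *Assume (9), and consider the problem of §VI-A. Every sequence $L_0=0,L_1,\dots,L_N$ whose steps have clearance $s$ and whose last gain is $\epsilon$-optimal satisfies*
$$
N\ge s\,\epsilon^{-\nu/200}.
$$
*In particular, this holds with $s=1/3$ for gradient descent on any sequence of coercive regularized costs, with steps as in Lemma 3. The regularizers may change at every step and may depend on $Q$ and $R$.*

*Proof.* Since $\nu\ge\sqrt n$ is large, $\delta<\tau$. Consider the last iterate at distance greater than $\tau/2$ from $L^\circ$. It exists by part 1 of Proposition 4, and the later steps have total length at least $\tau/4$.

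If one of these steps has length $x$, then $\mathcal S\cap\mathcal B$ contains an open ball of radius $\min\{sx,\tau/2\}$. Part 3 of Proposition 4 forces $x\le\delta/(2s)$. Hence $N\ge s\tau/(2\delta)\ge s\epsilon^{-\nu/200}$. ∎

By Lemma 3, the exact iteration of Theorem 1 is covered by Theorem 2. Under (9), its worst-case complexity is therefore $\epsilon^{-\Theta(\nu)}$.

### D. Arbitrary stepsizes

With the data-driven oracle, sampling noise itself rules out long steps. No clearance assumption is then needed.

**Theorem 3 (Sample lower bound).** *Assume (9) with $m=1$, and put $N=\epsilon^{-\nu/768}$. On the problem of §VI-A, run (4) with the oracle (6). Let $\eta_k>0$, $D_k$, the batch size $M_k\ge1$ and the length $T_k\ge2$ be arbitrary functions of the earlier batches, subject to $\sum_kM_k\le N$. Call the run successful if it reaches an $\epsilon$-optimal gain with all iterates stabilizing.*

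1. *The probability that the run is successful and satisfies*
$$
\sum_k\|L_{k+1}-L_k\|_F^2/\eta_k\le\epsilon^{-2} \tag{15}
$$
*is at most $2/N$.*
2. *For any constant stepsize and the regularizer (5), with any schedule $0\le\gamma_k\le1/\epsilon$, the probability of success is at most $3/N$.*

Condition (15) follows by telescoping from the Armijo inequality
$$
f_k(L_{k+1})\le f_k(L_k)-\sigma\|L_{k+1}-L_k\|_F^2/\eta_k ,
$$
whenever $\sigma\ge\epsilon$, $f_0\ge f_1\ge\dots\ge0$ and $f_0(L_0)\le1/\epsilon$.

*Proof.* Note that $N=\delta^{-1/8}$. With $v^\top=H(I-A)^{-1}$, we have $W_L(1)=1+v^\top L$. By (11) and the definition of $H$,
$$
Hv=1-(-a)^n\ge1/2 .
$$
Write $\xi(t)=Gw(t)$, where the $w(t)$ are independent standard normal variables.

At step $k$, condition on the past and on all but one trajectory of the batch. By (6),
$$
W_{L_{k+1}}(1)=\text{constant}+\frac{2\eta_k}{M_k}\,e(T_k)\,\psi,\qquad \psi=\sum_{j<T_k}HA_{L_k}^jv\;e(T_k-1-j).
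$$
The variable $w(T_k-1)$ enters $e(T_k)$ with coefficient $1$ and does not enter $\psi$. The variable $w(T_k-2)$ enters $\psi$ with coefficient $Hv$. For every $x>0$, the bound on the Gaussian density gives
$$
\mathbb P\big(|W_{L_{k+1}}(1)|\le\delta\big)\le\mathbb P(|\psi|\le x)+\frac{\delta M_k}{2\eta_kx}\le2x+\frac{\delta M_k}{2\eta_kx}.
$$
The minimum over $x$ is $2\sqrt{\delta M_k/\eta_k}$.

Sum these conditional probabilities and use part 2 of Proposition 4. Outside an event of probability $2N\delta^{1/4}=2/N$, every step that lands in $\mathcal S\cap\mathcal B$ has $\eta_k<\sqrt\delta$. We work outside this event.

For part 1, consider the steps of a successful run after its last iterate outside $\mathcal B$. They have total length at least $3\tau/4$, and all land in $\mathcal S\cap\mathcal B$. Cauchy–Schwarz and (15) give
$$
(3\tau/4)^2\le N\sqrt\delta\,\epsilon^{-2}=\epsilon^{\nu/256-2}.
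$$
This is false under (9).

For part 2, we may assume $\eta<\sqrt\delta$. On the ball $\|L\|_F\le1/(4\kappa)$, the matrix $A_L$ is stable and $\|\mathcal R_L\|\le2\kappa$ on $\mathbb T$. By Proposition 2 and (8), the expected length of a step from this ball is at most $\eta\kappa^C/\epsilon$. Markov's inequality bounds the probability of leaving it within $N$ steps by $N\sqrt\delta\,\kappa^C/\epsilon\le1/N$. The ball is disjoint from $\mathcal B$, so it contains no $\epsilon$-optimal gain. ∎

**Remark 2 (The bias exponent is sharp).** Suppose that $\gamma\le1$ gives bias at most $\epsilon/2$ on the hard problem. By Proposition 3, exact gradient descent then finds an $\epsilon$-optimal gain in $(\kappa^\nu/\gamma)^C\ln(1/\epsilon)$ steps. Theorem 2 forces $\gamma\le\epsilon^{c\nu}$. The exponent in Proposition 1 is thus optimal up to an absolute factor.

**Remark 3 (Attainment plays no role).** For fixed $\epsilon$, add a sufficiently small multiple of $I$ to $Q$ and $R$. The new problem has a stabilizing Kalman gain. Its $\epsilon$-optimal gains are $2\epsilon$-optimal for the original problem, so Theorem 2 applies to it as well.

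**Remark 4 (Scope).** These bounds concern Euclidean steps in the gain and are not information-theoretic. For $m=1$, the exact values $J(0)$ and $\nabla J(0)$ already determine the spectral density of the hard problem. The bounds do not cover natural gradient or Newton steps, or tuned long steps with exact gradients, since these need not have clearance. Theorem 3 is proved only for one output.

## VII. Conclusions

Riemannian regularization lets gradient descent solve every singular Kalman problem in $\mathcal P(n,m,\kappa,\rho_0)$ at a cost of $(\kappa/\epsilon)^{O(\nu)}$. The order of this exponent is sharp, and no other coercive regularizer improves it under the standard stepsize rule. Linear convergence at each fixed regularization level is thus compatible with a total cost exponential in the dimension.

The obstruction is the shape of the stabilizing set, which a penalty cannot change. By (8), the Hessian at $L_\gamma^*$ is $V\mapsto2Y_{L_\gamma^*}VS_\gamma$, whose condition number in the Gramian metric is at most $\kappa^9$. This suggests using that metric in the update as well as in the penalty. The complexity of exact gradient descent with unrestricted stepsizes remains open, as does the extension of Theorem 3 to several outputs.

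## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Engineering*, 1960.

[2] R. Mehra, "On the identification of variances and adaptive Kalman filtering," *IEEE Trans. Automatic Control*, 1970.

[3] L. Zhang, D. Sidoti, A. Bienkowski, K. R. Pattipati, Y. Bar-Shalom, and D. L. Kleinman, "On the identification of noise covariances and adaptive Kalman filtering: A new look at a 50 year-old problem," *IEEE Access*, 2020.

[4] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[5] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921.

[6] S. Talebi and M. Mesbahi, "Policy optimization over submanifolds for linearly constrained feedback synthesis," arXiv:2201.11157.

[7] S. Talebi, A. Taghvaei, and M. Mesbahi, "Duality-based stochastic policy optimization for estimation with unknown noise covariances," arXiv:2210.14878.

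[8] S. Talebi, A. Taghvaei, and M. Mesbahi, "Data-driven optimal filtering for linear systems with unknown noise covariances," *NeurIPS*, 2023.

[9] M. A. Belabbas and A. Olshevsky, "Interpretable gradient descent for the Kalman gain," arXiv:2507.14354.

[10] L. Simpson and M. Diehl, "Identification of a Kalman filter: Consistency of local solutions," arXiv:2601.04198.

[11] L. Bier and S. Talebi, "Learning Kalman policy for singular unknown covariances via Riemannian regularization," arXiv:2604.05071.

[12] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Mathematical Programming*, 2023.

[13] I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, "How are policy gradient methods affected by the limits of control?" *IEEE CDC*, 2022.

[14] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

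[15] J. V. Burke and M. L. Overton, "Variational analysis of the abscissa mapping for polynomials," *SIAM J. Control and Optimization*, 2001.

[16] L. H. Keel and S. P. Bhattacharyya, "Robust, fragile, or optimal?" *IEEE Trans. Automatic Control*, 1997.

[17] P. Erdős and P. Turán, "On the distribution of roots of polynomials," *Annals of Mathematics*, 1950.

[18] T. Ganelius, "Sequences of analytic functions and their zeros," *Arkiv för Matematik*, 1954.

[19] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[20] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[21] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Mathematical Society*, 1999.

[22] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[23] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Automatic Control*, 1991.
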